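# Missing Negative Curvature when Summarizing the Hessian Layer by Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the $P$ parameters of a model are split into $S$ layers, the Hessian can be projected on the $S$ layer-wise gradients. Wolinski uses this $S\times S$ summary, with a cubic regularization, to compute one learning rate per layer. We ask whether the summary must eventually reveal the negative curvature of a saddle point that the iterates approach.

We show that it need not. Except for the two extreme partitions, which give Cauchy's and Newton's methods, every partition has nondegenerate saddles that attract the damped method from an open set, while the summary stays positive definite. For layers of size at least two and every step size $\lambda\in(0,1]$, this happens on an open set of Hessians, with up to $P/2-S$ negative eigenvalues, and with all learning rates arbitrarily close to one positive constant.

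We then find where such traps begin. Let $c$ be the limiting sharpness of the Hessian preconditioned by the learning rates, and let $\omega\ge1$ measure their oscillation. Without cubic regularization, and for all but countably many $\lambda<1$, capture of this kind with positive rates has probability zero if $c+\lambda\omega<2$. The constant $2$ is optimal for every $\lambda<1/2$. In particular, capture occurs below the stability limit of gradient descent. It already occurs in a tanh network with four weights.

## 1 Introduction

One reason to pay for second-order information is that it distinguishes minima from saddle points. The method of Wolinski [17] pays for a small part of it: the matrix $\bar H$ obtained by restricting the Hessian to the span of the layer-wise gradients. At a single point, this matrix can clearly miss a direction of negative curvature. Along a trajectory, one expects better. A gradient step amplifies the negative directions, so they should come to dominate the gradient and appear in $\bar H$. This leads to our question:

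*Can the summary of the Hessian miss the negative curvature of a saddle forever, from a set of initial points of positive measure?*

**Main contribution: the learning rates as a stabilizing feedback.** The answer is yes. The optimal learning rates depend on the gradient, so a small component along a negative direction changes them slightly, and differently in each layer. The resulting change of the step can cancel the growth of that component. We compute this feedback exactly for a family of Hessians, which reduces the construction of an attracting saddle to the placement of the roots of a polynomial.

**Application: hiding negative curvature.** We determine which partitions admit attracting saddles. We also show that positive learning rates give no protection. Two learning rates, both almost equal to the same constant, suffice to stabilize almost $P/2$ unstable directions.

**Application: a sharp threshold.** We prove an avoidance theorem for learning rates that depend on the iterate and need not converge. When they do converge, its condition is that the preconditioned sharpness be less than $2-\lambda$. For $\lambda<1/2$, traps exist just above this value, whereas learning rates fixed in advance are safe on quadratic losses up to $2$.

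**Structure of the paper.** Section 2 reviews earlier work. Section 3 describes the dynamics near a saddle, and Sections 4 and 5 contain the two applications. Section 6 gives examples and Section 7 discusses limitations. The proofs are in the appendices.

## 2 Context and motivation

### 2.1 Second-order information on a subspace

With the full Hessian, cubic regularization leads to second-order stationary points [9]. Guarantees of this kind exist for adaptively sampled random coordinate subspaces [19]. For a subspace built from the gradient and the momentum, the second-order guarantee of [18] concerns that subspace only.

Per-layer learning rates are optimized through a Taylor model in [17], and through a search on the loss in [14]. The convergence theorem of [17, App. F] treats positive definite block-diagonal Hessians. That paper makes no claim about saddles.

### 2.2 Avoiding saddle points

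**Positive results.** Gradient descent and block coordinate descent with small constant steps avoid strict saddles from almost every initial point [5]. There are extensions to larger steps [13], to alternating minimization [6], and to prescribed sequences of steps [8]. Muşat and Boumal [7] treat a line search that is modified so that its step eventually becomes constant. These proofs use stable manifold theorems for maps that are smooth near the saddle. They do not apply here, since our iteration is not even defined on a neighborhood of the saddle. We do borrow from [7] the use of a generic step size to pass from a local statement to a global one.

**Negative results.** SGD with a large constant step can converge to a local maximum because of multiplicative noise [20]. An open set attracted to a strict saddle has also been exhibited in sparse optimization without strict complementarity [15, Prop. 7.3]. Our examples are deterministic and smooth, and they persist under perturbation of the Hessian.

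**Periodic behavior.** Steepest descent on a convex quadratic settles into a zigzag [1], and its damped version can do so too [12]. Our construction is built on such a zigzag. Stabilizing an unstable orbit through small changes of a parameter is the idea of [11], and choosing a feedback through its characteristic polynomial is classical pole placement [16]. Here the feedback is imposed by the optimizer, and only the Hessian can be chosen.

### 2.3 Motivation

**What kind of failure matters?** Newton's method can converge to a saddle by inverting an indefinite matrix. That failure is visible and has standard remedies [10]. We look for trajectories on which the summary is positive definite and the loss decreases at every step. Since the implementation in [17, App. G] clips negative learning rates, we also want the rates to be positive.

**The role of sharpness.** For gradient descent, the product of the learning rate and the largest curvature has the critical value $2$ [3]. It is natural to ask which value takes its place when the rates are recomputed at each step.

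## 3 Dynamics near a saddle

### 3.1 Setting

Let $\mathcal L:\mathbb R^P\to\mathbb R$ be of class $C^3$. The coordinates are partitioned into $S$ *layers* of sizes $P_1,\dots,P_S$. For $x\in\mathbb R^P$, let $x^{(s)}$ be $x$ with its coordinates outside layer $s$ set to zero, and let
$$G(x)=[x^{(1)},\dots,x^{(S)}]\in\mathbb R^{P\times S}.$$
Note that $G(x)^Ty=G(y)^Tx$.

**The method.** Let $g_t$ and $H_t$ be the gradient and the Hessian at $\theta_t$. Set $G_t=G(g_t)$, $\bar g_t=G_t^Tg_t$ and $\bar H_t=G_t^TH_tG_t$. We study Algorithm 1 of [17] in full batch, with the gradient as direction:
$$\theta_{t+1}=\theta_t-\lambda G_t\eta_t,\qquad \Big(\bar H_t+\frac{\lambda_{\rm int}}2\|D_t\eta_t\|D_t^2\Big)\eta_t=\bar g_t. \tag{1}$$
Here $\lambda\in(0,1]$, $\lambda_{\rm int}\ge0$, and $D_t$ is diagonal with entries $|\nabla^3\mathcal L(\theta_t)[g_t^{(s)},g_t^{(s)},g_t^{(s)}]|^{1/3}$. We only meet steps with $\bar H_t\succ0$. Then $\eta_t$ is unique, as it is the critical point of a strongly convex function.

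We write $E_t$ for the diagonal matrix equal to $\lambda\eta_{t,s}$ on layer $s$, so that $\theta_{t+1}=\theta_t-E_tg_t$. Throughout, $\sigma=1-\lambda$.

A *saddle* is a critical point whose Hessian is invertible and has a negative eigenvalue. Its *index* is the number of negative eigenvalues.

**Definition 1.** A trajectory is *blind* if it converges to a saddle and, for some $\epsilon>0$,
$$\bar H_t\succeq\epsilon\|g_t\|^2I\succ0\quad\text{for all }t.$$
It is *positive* if $\inf_{t,s}\eta_{t,s}>0$.

A symmetric matrix $H$ is a *(positive) trap* if the following holds for every $\lambda_{\rm int}\ge0$ and every $C^3$ loss having a critical point with Hessian $H$: a nonempty open set of initial points gives (positive) blind trajectories converging to that point.

### 3.2 Reduction to a homogeneous map

For a quadratic loss with invertible Hessian $H$, the gradients follow $g_{t+1}=\Psi(g_t)$, where, with $G=G(g)$,
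$$\Psi(g)=g-\lambda HG\eta(g),\qquad \eta(g)=\bar H(g)^{-1}G^Tg,\qquad \bar H(g)=G^THG.$$
The map $\Psi$ is homogeneous of degree one, and
$$G(g)^T(\Psi(g)-\sigma g)=0. \tag{2}$$
Let $E=E(g)$ be the diagonal matrix built from $\lambda\eta(g)$. Differentiating $\bar H\eta=G^Tg$ gives
$$d\Psi(g)=I-HE-HG\bar H^{-1}\big[2\lambda G^T-G(HEg)^T-G^THE\big]. \tag{3}$$
The term $I-HE$ describes gradient descent with frozen learning rates. The last term is the feedback.

Our first lemma turns a stable periodic direction of $\Psi$ into a trap. It allows neutral directions, provided that the iteration does not move along them.

**Lemma 1.** *Fix an invertible symmetric $H_*$ with a negative eigenvalue, a step size $\lambda_*$, a period $\ell\in\{1,2\}$, and $g_*$ such that $\bar H(\Psi^j(g_*))\succ0$ for $0\le j<\ell$. Let $(x,H,\lambda)$ vary near $(g_*,H_*,\lambda_*)$, with $\lambda$ frozen if $\lambda_*=1$.*

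*Suppose that there are a smooth scalar function $\kappa$ and a continuously varying subspace $W$, both depending on $(x,H,\lambda)$, such that $\Phi=\Psi^\ell/\kappa$ satisfies:*

- *(a) $\Phi(g_*)=g_*$ and $0<\kappa<1$ at the base point;*
- *(b) $\Phi(x)-x\in W$;*
- *(c) at the base point, the restriction of $d\Phi$ to $W$ has spectral radius less than $1$.*

*Then, for every $\epsilon>0$ and all $(H,\lambda)$ close enough to $(H_*,\lambda_*)$, the matrix $H$ is a trap. The open set of initial points can be chosen so that convergence is geometric, the loss decreases strictly, and $\eta_t$ stays within $\epsilon$ of its value at time $t$ on the unperturbed orbit of $g_*$.*

The proof is in Appendix A.

### 3.3 Computing the feedback

Assume that $S\ge2$ and that all $P_s\ge2$. Fix
$$\rho\in(\sigma,\sqrt\sigma)\ \text{ if }\lambda<1,\qquad \rho\in(0,1)\ \text{ if }\lambda=1,$$
and set $\alpha=\rho-\sigma$ and $\beta=\rho+\sigma$.

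**Channels.** A *channel* is a finite list of triples $(r_i,h_i,w_i)$, each made of a sign $r_i=\pm1$, a curvature $h_i\ne0$ and a weight $w_i>0$, such that
$$\sum_{r_i=1}w_i=\beta,\qquad \sum_{r_i=-1}w_i=\alpha,\qquad K:=\sum_ih_iw_i>0. \tag{4}$$
Its *poles* are $p_i=r_i(1-h_i)$, and its polynomial is
$$\chi(\mu)=\frac1K\prod_i(\mu-p_i)\cdot\sum_ih_iw_i\,\frac{\mu+\rho-2r_i\sigma}{\mu-p_i}. \tag{5}$$
The channel is *stable* if all the roots of $\chi$ have modulus less than $\rho$, except for a simple root $-\rho$ when $\lambda=1$.

Two channels are used throughout.

| Name | Triples | Roots of $\chi$ |
|---|---|---|
| carrier | $(1,1-\rho,\beta),\ (-1,1+\rho,\alpha)$ | $\rho$ and $-\rho+2\sigma(\sigma-\rho^2)/(\lambda\rho)$ |
| idle | $(1,1,\beta),\ (-1,1,\alpha)$ | $0$ and $-\rho+2\sigma^2/\rho$ |

In both rows, the second root is $-\rho$ if $\lambda=1$. Otherwise it lies in $(-\rho,\rho)$, because $\sigma^2<\rho^2<\sigma$. In particular, the idle channel is stable.

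**From channels to a Hessian.** Take $S$ channels, with at most $P$ triples in total, the first being the carrier. Choose two coordinate vectors $e_s^+,e_s^-$ in each layer, and call the other coordinate vectors *spare*. Choose an orthogonal $S\times S$ matrix $O$ whose first column has no zero entry, and set
$$u_j=\sqrt\beta\sum_sO_{sj}e_s^+,\qquad v_j=\sqrt\alpha\sum_sO_{sj}e_s^-,\qquad f_j=u_j+v_j.$$

Suppose that channel $j$ has $n_\pm$ triples of sign $\pm1$. Let $Z_j^+$ be spanned by $u_j$ and $n_+-1$ spare vectors, and $Z_j^-$ by $v_j$ and $n_--1$ spare vectors. No spare vector is used twice. By (4), $Z_j^+\oplus Z_j^-$ has an orthonormal basis $(z_i)$ with $z_i\in Z_j^{r_i}$ and $f_j=\sum_i\sqrt{w_i}\,z_i$. Define
$$H_*z_i=h_iz_i,\qquad Rz_i=r_iz_i,$$
and let $H_*=R=I$ on the unused spare vectors. Then $R$ is a diagonal matrix of signs that commutes with $H_*$.

**Lemma 2.** *For $H_*$ and $g_*=f_1$, we have $\Psi(g_*)=\rho Rg_*$ and $E(g_*)=E(\Psi(g_*))=I$. The matrix $J=R\,d\Psi(g_*)$ preserves each $Z_j^+\oplus Z_j^-$, on which its characteristic polynomial is that of channel $j$. If channels $2,\dots,S$ are stable and some curvature is negative, then Lemma 1 applies with $\ell=2$.*

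The proof is in Appendix B. Without feedback, the eigenvalues of $J$ would be the poles, and each negative curvature would give one of modulus greater than $1$.

## 4 Application: hiding negative curvature

We first allow learning rates of both signs.

**Proposition 1.** *Let $\lambda\in(0,1)$. A partition admits a trap if and only if $1<S<P$. A matrix that is block-diagonal for the partition is never a trap.*

The two excluded partitions give Cauchy's steepest descent [2] and Newton's method. The second statement shows that a trap requires interactions between layers.

The traps built for Proposition 1 use a negative learning rate in one layer. The next theorem removes this feature.

**Theorem 1.** *Assume that $S\ge2$ and that all $P_s\ge2$. Let $\lambda\in(0,1]$, let $k$ be an integer with $1\le k\le P/2-S$, and let $\epsilon>0$. There is a nonempty open set of symmetric matrices of index $k$ that are positive traps. The captured trajectories can be chosen to converge geometrically, with strictly decreasing loss, and to satisfy*
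$$|\lambda\eta_{t,s}-1|<\epsilon\quad\text{for all }t\text{ and }s.$$

Both results are proved in Appendix C.

**Remark 1 (safeguards).** The same matrices are traps for every strength of the cubic regularization. On the captured trajectories, a test for negative eigenvalues of $\bar H_t$, a test for an increase of the loss, and the clipping of negative rates are never triggered.

**Remark 2 (probability of capture).** For a quadratic loss, the captured set contains an open cone, and hence arbitrarily large balls. So, for any fixed law of $\theta_0$, a suitable translate of the loss makes the probability of capture arbitrarily close to $1$.

## 5 Application: a sharp threshold

### 5.1 Presentation

For a positive blind trajectory converging to a saddle with Hessian $H$, define the *sharpness* and the *oscillation*:
$$c=\limsup_{t\to\infty}\ \max\mathrm{Sp}(E_tH),\qquad \omega=\max_s\frac{\limsup_t\eta_{t,s}}{\liminf_t\eta_{t,s}}\ge1.$$
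Like the method, both are invariant under layer-wise rescaling of the parameters.

The traps built for Theorem 1 have $c>2$. The next two theorems show how far $c$ can be lowered.

**Theorem 2.** *Let $\mathcal L$ be any $C^3$ loss, let the partition be arbitrary, and let $\lambda_{\rm int}=0$. For every $\lambda\in(0,1)$ outside a countable set, the initial points of the positive blind trajectories with*
$$c+\lambda\omega<2$$
*form a set of Lebesgue measure zero.*

**Theorem 3.** *Assume that $S\ge2$ and that all $P_s\ge2$. Let $\lambda\in(0,1/2)$, $1\le k\le S-1$, $\epsilon>0$, and*
$$2-\lambda<c_0<1+\sqrt{1-\lambda}.$$
*There is a matrix $H_*$ of index $k$ such that every $H$ near $H_*$ is a positive trap, for every step size near $\lambda$. The captured trajectories can be chosen so that $\omega<1+\epsilon$ and $|\max\mathrm{Sp}(E_tH)-c_0|<\epsilon$ for all $t$.*

Theorem 2 is proved in Appendix D, and Theorem 3 in Appendix E.

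### 5.2 Properties

**The constant is optimal.** In Theorem 3, $c+\lambda\omega$ can be made arbitrarily close to $2$, and one loss works for an interval of step sizes. So the constant of Theorem 2 cannot be increased near any $\lambda<1/2$. This range contains the step sizes $0.03$, $0.1$ and $0.3$ selected in [17, App. G].

**Below $2-\lambda$, the learning rates increase on average.** Theorem 2 starts from an inequality that holds for any quadratic loss, convex or not. If $\bar H_t,\bar H_{t+1}\succ0$ and $\eta_t>0$, then, with $c_t=\max\mathrm{Sp}(E_tH)$,
$$\sum_s(\eta_{t+1,s}-\eta_{t,s})\|g_{t+1}^{(s)}\|^2\ \ge\ \frac{2-\lambda-c_t}{\lambda}\sum_s\eta_{t,s}\|g_{t+1}^{(s)}-\sigma g_t^{(s)}\|^2.$$
Thus a persistent zigzag with $c_t<2-\lambda$ pushes the rates up. When $c+\lambda\omega<2$, the zigzag has to die out, and the feedback can then no longer hold the negative directions.

**Capture is caused by the feedback.** Take a quadratic loss from Theorem 3 with $c_0+\epsilon<2$. Record the matrices $E_t$ along a captured trajectory, and replay them from another initial point. Since $\max\mathrm{Sp}(E_tH)<2$, no step $\theta\mapsto\theta-E_tH\theta$ increases the loss, so points of negative loss cannot converge to the saddle. By linearity, the points that do converge form a proper subspace. Hence the replayed schedule avoids the saddle almost surely, while the method that produced it does not.

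## 6 Examples

**A quadratic loss.** Take two layers $(x_1,y_1)$ and $(x_2,y_2)$, the step size $\lambda=0.3$, and
$$\mathcal L=10(x_1+x_2)^2+(x_1-x_2)^2+90(y_1+y_2)^2-5(y_1-y_2)^2.$$
Start from $x_1=x_2=9\sqrt{15}$ and $y_1=y_2=1$. Then $\lambda\eta_{t,s}=1/200$ for all $t$ and $s$. Each step multiplies the $x_s$ by $0.8$ and the $y_s$ by $-0.8$, and $c=1.8$. Gradient descent with this learning rate would multiply any nonzero $y_1-y_2$ by $1.1$ at each step.

The Hessian of $\mathcal L/200$ is built from the carrier with $\rho=0.8$ and from the channel $(1,0.02,1.5),(-1,-0.1,0.1)$. For this channel,
$$\chi(\mu)=\tfrac32(\mu-0.6)(\mu+1.1)-\tfrac12(\mu+2.2)(\mu-0.98)=\mu^2+0.14\mu+0.088.$$
Both roots have modulus $\sqrt{0.088}<0.3$. By Lemmas 1 and 2, the saddle attracts an open set. The same is true for $\mathcal L+\|\theta\|^4$, whose only other critical points are two global minima.

**A neural network.** Consider the network $\xi\mapsto a\tanh(b^T\xi)$, with layers $a,b\in\mathbb R^2$, trained with the loss $\frac12\sum_{i=1}^6\|a\tanh(b^T\xi_i)-y_i\|^2$.

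**Corollary 1.** *For every $\lambda\in(0,1/2)$, there is a nonempty open set of data $(\xi_i,y_i)_{i\le6}$ for which this loss has a saddle whose Hessian is a positive trap. Capture occurs with $c<2$.*

The proof is in Appendix F.

## 7 Discussion

A summary that stays positive definite along a whole convergent run does not certify a local minimum, even with random initialization and a generic Hessian. We do not claim that such runs are frequent in large networks. Several questions remain open.

**Large step sizes.** For $1/2\le\lambda<1$, traps exist and Theorem 2 holds, but we have not proved that its constant is optimal. We also do not know the largest possible index of a positive trap.

**Scope of the avoidance results.** Theorem 2 does not cover trajectories on which $\bar H_t/\|g_t\|^2$ degenerates. It also leaves out the cubic regularization, which vanishes on quadratic losses but is not Lipschitz in $\theta$ in general. For $S=1$, Proposition 1 excludes traps by examining quadratic losses. It does not assert avoidance for every smooth loss.

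**Momentum and minibatches.** The experiments of [17] use momentum, minibatches and averaged summaries. These change the feedback term in (3), and our results do not cover them.

## A Proof of Lemma 1

**Comparison with the quadratic loss.** Near a critical point $\theta_*$ with invertible Hessian $H$, the gradient is a local $C^2$ coordinate, and $\|\theta-\theta_*\|$ is comparable to $\|g\|$.

Suppose that $g_t$ is small and that $g_t/\|g_t\|$ lies in a compact set on which $\bar H(\cdot)\succ0$. Then $\bar H_t=\bar H(g_t)+O(\|g_t\|^3)$, so $\bar H_t/\|g_t\|^2$ is uniformly positive definite. The regularizing matrix in (1) is positive semidefinite, so $\eta_t=O(1)$. Since $D_t=O(\|g_t\|)$, that matrix is $O(\|g_t\|^3)$. Therefore
$$\eta_t=\eta(g_t)+O(\|g_t\|),\qquad g_{t+1}=\Psi(g_t)+O(\|g_t\|^2). \tag{6}$$
The step is $O(\|g_t\|)$, so $\theta_{t+1}$ remains in the coordinate chart. The change of the loss is
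$$-\lambda(1-\lambda/2)\,\bar g_t^T\bar H_t^{-1}\bar g_t+O(\|g_t\|^3),$$
which is negative for small $g_t$.

**Contraction of the displacement.** At the base point, (a), (b) and the continuity of $W$ show that the range of $d\Phi-I$ lies in $W$. So $W$ is invariant there. By (c), there are a norm $|\cdot|$ on $\mathbb R^P$ and $b<1$ such that $d\Phi|_W$ has norm less than $b$, and $\kappa<b$.

By continuity, there is a closed ball $B$ around $g_*$, of arbitrarily small radius $r$, with the following property for all $(H,\lambda)$ near $(H_*,\lambda_*)$. For $x,y\in B$ and $\xi\in W(x)$,
$$|d\Phi(y)\xi|\le b|\xi|,\qquad 0<\kappa(x)\le b.$$
Let $\Delta=\Phi-\mathrm{id}$, and let $C$ be a common Lipschitz constant of these maps on $B$. If $x$ and $\Phi(x)$ lie in $B$, integration along the segment between them gives, by (b),
$$|\Delta(\Phi(x))|=|\Phi(\Phi(x))-\Phi(x)|\le b|\Delta(x)|.$$

**Capture.** Write $g_{\ell n}=\tau_nx_n$, where $\tau_{n+1}=\kappa(x_n)\tau_n$. As long as $x_n\in B$, equation (6) gives
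$$x_{n+1}=\Phi(x_n)+\zeta_n,\qquad |\zeta_n|\le C'\tau_0b^n,$$
where $C'$ may depend on $\mathcal L$ and $\lambda_{\rm int}$. As long as $x_n$, $\Phi(x_n)$ and $x_{n+1}$ lie in $B$,
$$|\Delta(x_{n+1})|\le b|\Delta(x_n)|+C|\zeta_n|.$$
So the partial sums of $\sum_n(|\Delta(x_n)|+|\zeta_n|)$ are at most $C''(|\Delta(x_0)|+C'\tau_0)$, where $C''$ depends only on $b$ and $C$.

Take $(H,\lambda)$ close to $(H_*,\lambda_*)$, and $x_0$ in a small open ball around $g_*$, so that $|x_0-g_*|+C''|\Delta(x_0)|<r/2$. Then, given $\mathcal L$ and $\lambda_{\rm int}$, take $\tau_0$ small enough for (6) to apply and for $C''C'\tau_0<r/2$. By induction, all the $x_n$ and $\Phi(x_n)$ stay in $B$. Hence $g_t\to0$ geometrically. For small $r$ and $\tau_0$, the remaining assertions follow from the first paragraph. ∎

## B Proof of Lemma 2

Write $H=H_*$ and $G=G(g_*)$.

**The cycle.** The range of $G$ is spanned by $f_1,\dots,f_S$. These vectors are orthogonal and $H$-orthogonal, and $f_j^THf_j=K_j>0$, where $K_j$ is the constant $K$ of channel $j$. So $\bar H(g_*)\succ0$, and
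$$G\bar H^{-1}G^T=\sum_j\frac{f_jf_j^T}{K_j}. \tag{7}$$
We have $\|g_*\|^2=2\rho$ and $K_1=(1-\rho)\beta+(1+\rho)\alpha=2\lambda\rho$. By (7), $\lambda G\eta(g_*)=g_*$, that is, $E(g_*)=I$. Since $Hg_*=g_*-\rho Rg_*$, we get $\Psi(g_*)=\rho Rg_*$.

As $R$ is a diagonal sign matrix commuting with $H$, we have $\bar H(Rg)=\bar H(g)$, $\eta(Rg)=\eta(g)$ and $\Psi(Rg)=R\Psi(g)$. Together with homogeneity, this gives
$$E(\Psi(g_*))=I,\qquad \Psi^2(g_*)=\rho^2g_*,\qquad d(\Psi^2)(g_*)=J^2,\qquad Jg_*=\rho g_*.$$

**The characteristic polynomial.** Since $G(Hg_*)=(I-\rho R)G$, equations (3) and (7) give
$$J=R(I-H)-\sum_j\frac{RHf_jf_j^T}{K_j}\big[(2\lambda-1)I+\rho R-H\big].$$
Thus $J$ vanishes on the unused spare vectors and preserves each $Z_j^+\oplus Z_j^-$. On this space it is a rank-one perturbation of $\mathrm{Diag}(p_i)$. By the matrix determinant lemma, its characteristic polynomial there is
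$$\prod_i(\mu-p_i)\cdot\Big[1+\frac1K\sum_ih_iw_i\frac{r_i(2\lambda-1-h_i)+\rho}{\mu-p_i}\Big].$$
This equals (5), because $K=\sum_ih_iw_i$ and $r_i(2\lambda-1-h_i)-p_i=-2r_i\sigma$.

**The hypotheses of Lemma 1.** Let $\kappa(x)=g_*^T\Psi^2(x)/g_*^Tx$. Then (a) holds with $\kappa=\rho^2$, and $\Phi(x)-x\perp g_*$.

If $\lambda<1$, take $W=g_*^\perp$. If $\lambda=1$, take $W(x)=g_*^\perp\cap\ker G(\Psi(x))^T$. In the second case, (2) gives $G(\Psi(x))^Tx=0$ and $G(\Psi(x))^T\Psi^2(x)=0$, so (b) holds in both cases. At the base point, the $S+1$ vectors that define this second $W$ are nonzero and orthogonal. So it varies continuously and has codimension $S+1$.

The matrices $d\Phi(g_*)$ and $J^2/\rho^2$ both fix $g_*$, and they agree modulo $g_*$. So they have the same eigenvalues. By the table in Section 3.3 and the stability of the other channels, the eigenvalue $1$ has algebraic multiplicity $1$ if $\lambda<1$, and $S+1$ if $\lambda=1$. All the other eigenvalues lie in the open unit disk.

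Finally, $d\Phi(g_*)$ induces the identity on $\mathbb R^P/W$, which accounts for the whole multiplicity of the eigenvalue $1$. This proves (c). ∎

## C Construction of the traps

### C.1 Proof of Proposition 1

Let $H$ be block-diagonal, and consider a blind trajectory for the quadratic loss. Each $\bar H_t$ is diagonal and positive definite, so $\eta_t>0$. Take an eigenvector $z$ of $H$ that is supported in one layer and has a negative eigenvalue. Then $|z^Tg_t|$ is nondecreasing, so convergence forces $z^Tg_0=0$. Hence $H$ is not a trap, which settles the case $S=1$.

If $S=P$, then $G_t$ is square. For a quadratic loss, $\bar H_t\succ0$ then implies $H\succ0$, so there is no trap either.

Now let $1<S<P$, and number the layers so that $P_1\ge2$. Choose a coordinate vector $e_s$ in each layer. Set $g_*=\sum_se_s$ and $\eta=(-1,2,\dots,2)$, so that $\mathbf 1^T\eta>0$. On the span of the $e_s$, let $H_*$ have the matrix
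$$I-\frac{\eta\eta^T}{\|\eta\|^2}+\frac{\mathbf 1\mathbf 1^T}{\mathbf 1^T\eta},$$
which is positive definite and maps $\eta$ to $\mathbf 1$. Let the other coordinate vectors of layer $s$ be eigenvectors with eigenvalue $1/(\lambda\eta_s)$. Then $H_*$ has index $P_1-1$, $\eta(g_*)=\eta$, and $\Psi(g_*)=\sigma g_*$.

Apply Lemma 1 with $\ell=1$, $\kappa=\sigma$ and $W(x)=\ker G(x)^T$. Condition (b) is (2). At the base point, $H_*Eg_*=\lambda g_*$, and $H_*E$ is the identity on $W$. So (3) gives $d\Psi|_W=0$, which proves (c). ∎

### C.2 Proof of Theorem 1

It suffices to build one stable channel with exactly $k$ negative curvatures and at most $2k+2$ triples. Adding the carrier and $S-2$ idle channels then uses at most $2S+2k\le P$ triples, and Lemmas 1 and 2 give the theorem.

We prescribe the signs, the poles and the products $m_i=h_iw_i$. The curvatures are then $h_i=1-r_ip_i$. Scaling all the weights does not change $\chi$, so the two sums of weights in (4) need only have the ratio $\beta/\alpha$. Let $n=2k$.

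**Case 1: $\lambda=1$.** For $\zeta\in(0,1)$, take $p_0=-\zeta$ and $p_i=i+\zeta$ for $1\le i\le n$. For $0\le i\le n$, set
$$r_i=(-1)^{i+1},\qquad m_i=\frac{p_i^n}{\prod_{j\ne i}(p_i-p_j)}.$$
Both $m_i$ and $h_i$ have the sign $(-1)^i$. So all the weights are positive, and exactly $k$ curvatures are negative. By partial fractions,
$$\sum_i\frac{m_i}{\mu-p_i}=\frac{\mu^n}{\prod_i(\mu-p_i)}.$$
Hence $K=1$ and $\chi(\mu)=(\mu+\rho)\mu^n$.

As $\zeta\to0$, we have $w_1\to\infty$, and the other weights stay bounded. As $\zeta\to1$, the same holds with $w_0$ in place of $w_1$. Since $r_0=-r_1$, some $\zeta$ gives the required ratio.

**Case 2: $\lambda<1$.** For $\Lambda>1$ and $1\le i\le n$, set
$$p_i=i\Lambda,\qquad r_i=(-1)^{i+1},\qquad a_i=\frac{i^n}{\prod_{j\ne i}(i-j)},\qquad m_i=\frac{\Lambda a_i}{p_i+\rho-2r_i\sigma}.$$
The denominator of $m_i$ exceeds $1+\rho-2\sigma>0$. So $a_i$, $m_i$ and $h_i$ all have the sign $(-1)^i$, and $w_i>0$. Moreover,
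$$T(\mu):=\frac{\mu^n}{\prod_i(\mu-p_i)}=1+\sum_i\frac{\Lambda a_i}{\mu-p_i}.$$
These $n$ triples therefore contribute $T(\mu)-d$ to the sum in (5), where $d=1-\sum_im_i$. Since $r_ia_i<0$, we have $m_i<\Lambda a_i/(p_i+\rho)$ for every $i$. Hence $d>T(-\rho)>0$.

We supply the missing constant $d$ with two more triples, of signs $\pm1$. They share a pole $p_0\in(-\rho,2\sigma-\rho)$, and have
$$h_\pm=1\mp p_0>0,\qquad m_\pm=d\,\frac{2\sigma\pm(p_0+\rho)}{4\sigma}>0.$$
Indeed, $m_+(\mu+\rho-2\sigma)+m_-(\mu+\rho+2\sigma)=d(\mu-p_0)$. The whole list thus has $K=1$ and
$$\chi(\mu)=\mu^n(\mu-p_0)^2,\qquad |p_0|<\rho.$$

It remains to adjust the weights. The ratio
$$\frac{w_+}{w_-}=\frac{(2\sigma+\rho+p_0)(1+p_0)}{(2\sigma-\rho-p_0)(1-p_0)}$$
tends to $(1-\rho)/(1+\rho)<1$ at one end of the interval for $p_0$, and to $\infty$ at the other. Fix $p_0$ so that it equals $\beta/\alpha$. We then need a zero of the continuous function
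$$B(\Lambda)=\alpha\sum_{i\text{ odd}}w_i-\beta\sum_{i\text{ even}}w_i.$$

As $\Lambda\to1$, only $w_1$ is unbounded, so $B\to+\infty$. As $\Lambda\to\infty$, we have $\Lambda w_i\to|a_i|/i^2$. Since $T'(0)=0$, we also have $\sum_ia_i/i^2=0$. Therefore
$$\Lambda B(\Lambda)\to(\alpha-\beta)\sum_{i\text{ odd}}\frac{|a_i|}{i^2}<0,$$
and $B$ has a zero. ∎

## D Proof of Theorem 2

Saddles are isolated, so there are at most countably many. Fix one, with Hessian $H$, and let $A=H^{-1}$.

### D.1 The zigzag dies out

Consider a positive blind trajectory that converges to this saddle, with $c+\lambda\omega<2$. Its learning rates are bounded. We show that $d_t:=g_{t+1}-\sigma g_t$ is $o(\|g_t\|)$.

We drop the index $t$, mark time $t+1$ by a prime, and write $O_j$ for $O(\|g_t\|^j)$. Let $M=\lambda I-HE$. Then $d=Mg+O_2$, and (1) gives $G^Td=O_3$. Thus
$$\|g'^{(s)}\|^2=\sigma^2\|g^{(s)}\|^2+\|d^{(s)}\|^2+O_3. \tag{8}$$

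The vector $\eta'$ maximizes $y\mapsto2y^T\bar g'-y^T\bar H'y$, with maximum $\eta'^T\bar g'$. Comparing with $y=\eta$ and multiplying by $\lambda^2$, we get
$$\lambda\,g'^T(E'-E)g'\ge g'^TEMg'+O_3.$$
The matrix $EM$ is symmetric, $g'=\sigma g+d$, and $g^TEd=O_3$. So
$$g'^TEMg'=2\sigma\,d^TEd+d^TEMd+O_3=(2-\lambda)\,d^TEd-d^TEHEd+O_3.$$
Choose $c_1>c$ such that $\Gamma:=(2-c_1)/\lambda>\omega$. For large $t$, we have $EHE\preceq c_1E$, and hence
$$\sum_s(\eta_s'-\eta_s)\|g'^{(s)}\|^2\ge(\Gamma-1)\sum_s\eta_s\|d^{(s)}\|^2+O_3. \tag{9}$$
For a quadratic loss the error terms vanish, and the same computation gives the inequality of Section 5.2.

Choose constants $b_s$ with $\limsup_t\eta_{t,s}<b_s<\Gamma\liminf_t\eta_{t,s}$, and set
$$Y_t=\sum_s(b_s-\eta_{t,s})\|g_t^{(s)}\|^2.$$
For large $t$, $Y_t$ is comparable to $\|g_t\|^2$. By (8) and (9), there are $C,\gamma>0$ such that
$$Y'\le\sigma^2Y+\sum_s(b_s-\Gamma\eta_s)\|d^{(s)}\|^2+O_3\le\sigma^2Y\Big(1-\gamma\frac{\|d\|^2}{\|g\|^2}+C\|g\|\Big). \tag{10}$$

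Since $g_t\to0$ and $\sigma<1$, inequality (10) first gives geometric decay, so $\sum_t\|g_t\|<\infty$. By (8), $\|g'\|^2\ge\sigma^2\|g\|^2(1-O_1)$. Hence $Y_t/\sigma^{2t}$ is bounded below by a positive constant for large $t$. Taking products in (10) now gives $\sum_t\|d_t\|^2/\|g_t\|^2<\infty$.

It follows, using (6), that for some integer $j$ all the limit points of $g_t/\|g_t\|$ belong to the compact set
$$\mathcal K_j=\Big\{x:\ \|x\|=1,\ \ \bar H(x)\succeq\tfrac1jI,\ \ E(x)\succeq\tfrac1jI,\ \ \max\mathrm{Sp}(E(x)H)\le2-\lambda,\ \ \Psi(x)=\sigma x\Big\}.$$

### D.2 A decreasing quadratic form

Fix $j$ with $\mathcal K_j\ne\emptyset$. For $x\in\mathcal K_j$, write $J=d\Psi(x)$, $G=G(x)$ and $E=E(x)$. Differentiating (2) gives
$$G^TJ=\sigma G^T. \tag{11}$$

The decomposition $\mathbb R^P=\ker G^T\oplus\mathrm{range}(HG)$ is $A$-orthogonal, and $A$ is positive definite on the second summand. Let $\xi\in\ker G^T$. By (3) and (11), $J\xi$ is the component of $(I-HE)\xi$ in $\ker G^T$. Hence
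$$(J\xi)^TA(J\xi)\le\xi^TA\xi-2\xi^TE\xi+\xi^TEHE\xi\le\xi^TA\xi-\lambda\,\xi^TE\xi. \tag{12}$$

For $N>0$ and $g\ne0$, define
$$Q_g(\xi)=\xi^TA\xi+N\,\frac{\|G(g)^T\xi\|^2}{\|g\|^2}.$$
By (11),
$$Q_x(\xi)-Q_x(J\xi)=\big[\xi^TA\xi-(J\xi)^TA(J\xi)\big]+N(1-\sigma^2)\|G^T\xi\|^2.$$
On the compact set where $x\in\mathcal K_j$ and $\|\xi\|=1$, the bracket is positive whenever the last term vanishes, by (12). As in Finsler's lemma [4], compactness lets us fix $N$ and $\gamma>0$ such that
$$Q_x(J\xi)\le Q_x(\xi)-2\gamma\|\xi\|^2\qquad(x\in\mathcal K_j,\ \xi\in\mathbb R^P). \tag{13}$$

The same decomposition holds at every $g$ with $\bar H(g)\succ0$. Since $A$ has a negative eigenvalue, $Q_g$ then takes a negative value on $\ker G(g)^T$.

### D.3 The local set is null

Let $F$ be the step (1), written in the gradient coordinate. For small $g$ with direction near $\mathcal K_j$,
$$F(g)=\Psi(g)+O(\|g\|^2),\qquad dF(g)=d\Psi(g)+O(\|g\|).$$
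The first estimate is (6). For the second, note that with $\lambda_{\rm int}=0$ the displacement is a smooth function of the gradient and the Hessian, homogeneous of degree one in the gradient. So the variation of the Hessian contributes only $O(\|g\|)$ to its derivative.

Let $\mathcal N_\delta$ be the set of $g$ with $0<\|g\|\le\delta$ and $\mathrm{dist}(g/\|g\|,\mathcal K_j)\le\delta$. On this set,
$$F(g)=\sigma g+O(\delta\|g\|). \tag{14}$$
By (13), (14) and uniform continuity, there are $\delta_0\in(0,1)$ and $C$ with the following property. If $g\in\mathcal N_{\delta_0}$ and $\|\xi\|\le\delta_0\|g\|$, then $\xi'=F(g+\xi)-F(g)$ satisfies
$$Q_{F(g)}(\xi')\le Q_g(\xi)-\gamma\|\xi\|^2,\qquad \frac{\|\xi'\|}{\|F(g)\|}\le C\frac{\|\xi\|}{\|g\|}. \tag{15}$$

For $\delta\le\delta_0$, let $\mathcal B_\delta$ be the Borel set of points whose orbit stays in $\mathcal N_\delta$ and tends to $0$. We claim that, for small $\delta$, no two points $g_0$ and $g_0+\xi_0$ of $\mathcal B_\delta$ satisfy both $\|\xi_0\|\le\delta_0\|g_0\|$ and $Q_{g_0}(\xi_0)<0$.

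Suppose that two such points exist, and let $\xi_t$ be the difference of their orbits. By (15), $Q_{g_t}(\xi_t)$ is negative and decreasing as long as $\|\xi_t\|\le\delta_0\|g_t\|$. Since $\xi_t\to0$, this last inequality must fail at some first time $t+1$. By (15) again, $\|g_t\|\le C\|\xi_t\|/\delta_0$.

Applying (14) to both orbits gives $\xi_{t+1}=\sigma\xi_t+O(\delta\|\xi_t\|)$, with constants independent of $\delta$. The directions of $g_t$ and $g_{t+1}$ differ by $O(\delta)$. As $Q_{g_t}(\xi_t)<0$, we obtain
$$Q_{g_{t+1}}(\xi_{t+1})\ge\sigma^2Q_{g_t}(\xi_t)-O(\delta)\|\xi_t\|^2\ge Q_{g_t}(\xi_t)-O(\delta)\|\xi_t\|^2.$$
For small $\delta$ this contradicts (15), and the claim follows.

Thus every point of $\mathcal B_\delta$ is the apex of a nonempty open truncated cone that misses $\mathcal B_\delta$. By Lebesgue's density theorem, $\mathcal B_\delta$ is null.

### D.4 From local to global

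We follow the generic-step argument of [7]. On the open set where the summary is positive definite, the iteration is $\mathrm{id}-\lambda X$, where $X$ is $C^1$ and does not depend on $\lambda$. Each point belongs to at most $P$ of the sets $\{\det(I-\lambda\,dX)=0\}$ as $\lambda$ varies. So only countably many of these sets have positive measure.

For every other $\lambda$, the iteration is a local diffeomorphism outside a null set, so preimages of null sets are null. By D.1, every trajectory in the statement eventually enters one of the null sets of D.3, of which we need one for each saddle and each $j$. Its initial point therefore lies in a countable union of null sets. ∎

## E Proof of Theorem 3

Take $\rho=c_0-1\in(\sigma,\sqrt\sigma)$. Since $\lambda<1/2$, we have $2\sigma>1>\rho$. For $\nu>0$, consider the channel $(1,h_+,\beta),(-1,h_-,\alpha)$ with
$$h_+=\nu\,\frac{2\sigma+\rho}{\beta}>0,\qquad h_-=-\nu\,\frac{2\sigma-\rho}{\alpha}<0.$$
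It has $K=2\nu\rho>0$. As $\nu\to0$, its poles tend to $1$ and $-1$, and its polynomial tends to
$$\frac{(2\sigma+\rho)(\mu+\rho-2\sigma)(\mu+1)-(2\sigma-\rho)(\mu+\rho+2\sigma)(\mu-1)}{2\rho}=\mu\Big(\mu+\rho-\frac{2\sigma(2\sigma-1)}{\rho}\Big).$$
Both roots lie in $(-\rho,\rho)$, because $0<\sigma(2\sigma-1)<\sigma^2<\rho^2$. Fix $\nu$ so small that the channel is stable and $h_+<1-\rho$.

Build $H_*$ from the carrier, $k$ copies of this channel, and $S-1-k$ idle channels. It has index $k$ and largest eigenvalue $1+\rho=c_0$. By Lemmas 1 and 2, nearby matrices are traps for nearby step sizes, with all the $E_t$ as close to $I$ as we wish. This gives positivity and the stated bounds. ∎

## F Proof of Corollary 1

**The target Hessian.** Use Appendix E with $S=2$ and $P=4$. Take for $O$ the rotation of angle $\psi\in(0,\pi/2)$, where $\tan^2\psi=2\rho/(h_+-h_-)$. The block of $H_*$ for the first layer is diagonal, with entries
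$$(1-\rho)\cos^2\psi+h_+\sin^2\psi\qquad\text{and}\qquad(1+\rho)\cos^2\psi+h_-\sin^2\psi.$$
By the choice of $\psi$, both equal the same number $\gamma_0\in(0,1)$. The off-diagonal block is $\mathrm{Diag}(\gamma_+,\gamma_-)$, where $\gamma_+=(1-\rho-h_+)\cos\psi\sin\psi>0$. It suffices to produce a critical point whose Hessian is arbitrarily close to $H_*$.

**The data.** Write $\phi=\tanh$, and consider the point $a=(a_1,0)$, $b=(1,0)$. Let $\phi_i,\phi_i',\phi_i''$ be the values at $b^T\xi_i$. The residuals $(q_i,\tilde q_i)=a\phi_i-y_i$ can be chosen freely through the $y_i$. The point is critical if
$$\sum_iq_i\phi_i=\sum_i\tilde q_i\phi_i=0,\qquad\sum_iq_i\phi_i'\xi_i=0. \tag{16}$$
The blocks of its Hessian are then
$$H_{aa}=\sum_i\phi_i^2\,I,\qquad H_{ab}=\begin{pmatrix}a_1\sum_i\phi_i\phi_i'\xi_i^T\\ \sum_i\tilde q_i\phi_i'\xi_i^T\end{pmatrix},\qquad H_{bb}=\sum_i\big(a_1^2\phi_i'^2+a_1q_i\phi_i''\big)\xi_i\xi_i^T.$$

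Choose $z>0$ with $6\phi(z)^2=\gamma_0$, and let $a_1=\gamma_+/(6z\phi(z)\phi'(z))>0$. When all the inputs are close to $(z,0)$, the block $H_{aa}$ and the first row of $H_{ab}$ are close to their targets.

Now consider the six functions of an input $(x,y)$:
$$\phi(x),\quad x\phi'(x),\quad x^2\phi''(x),\quad y\phi'(x),\quad xy\phi''(x),\quad y^2\phi''(x).$$
They are linearly independent, as one sees by separating the powers of $y$ and letting $x\to\infty$. Their determinant at six inputs is therefore a nonzero analytic function. So we can choose inputs arbitrarily close to $(z,0)$ at which it does not vanish.

For these inputs, the sums of the six functions weighted by $(q_i)$ can be prescribed at will, and so can those weighted by $(\tilde q_i)$. We use this freedom to enforce (16), and to match exactly $H_{bb}$ and the second row of $H_{ab}$. The resulting Hessian lies in the open set given by Theorem 3. By the implicit function theorem, all nearby data also have a critical point with Hessian in that set. ∎
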